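\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Reconstructing All Groups of a Curie-Weiss Model\\ from the Spins of a Single Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

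\begin{document}
\maketitle

\begin{abstract}
\noindent We study a ferromagnetic Curie-Weiss model with several interacting groups, of which only one is ever observed. We prove that the large deviations rate function of this group determines the number of unobserved groups, their sizes, and all couplings and external fields, up to an explicit operation which merges equivalent groups. There is no genericity assumption and no restriction on the temperature. If there are at most $M$ groups, they can be estimated consistently from a number of observed spins which depends only on $M$, with a sample size polynomial in the size $N$ of the observed group. This includes critical points and phase coexistence. For known group sizes and almost all parameters, we also find the exact cost. The local minimax error from $n$ observations of $K\geq\nu$ spins is of order $\min\{1,N^{\nu-1}/\sqrt{nK^{\nu}}\}$, and estimation is impossible for $K<\nu$. Here $\nu=M(M+3)/2$ if the fields are unknown, and $\nu=M(M+1)$ for the model without fields at high temperature. The identification theorem rests on Ax's theorem in functional transcendence theory.
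\end{abstract}

\section{Introduction}

The Curie-Weiss model is the simplest account of how weak interactions between many spins produce spontaneous magnetisation. If the spins are read as binary decisions, it also describes a population whose members tend to imitate each other \cite{BD}. Real populations consist of regions, classes, or parties with different habits, and this leads to the multi-group model \cite{GC}, in which the interaction between two individuals depends on the groups they belong to. Any use of the model, for instance to assign weights in a two-tier voting system \cite{KT}, requires an estimate of these interactions.

Estimators based on the votes of the whole population were studied in \cite{FVC,BMST}. Ballesteros, Naumkin, and Toth \cite{BNT} showed that a subset suffices. For non-interacting groups away from the critical point, they estimate each coupling parameter from as few as two votes of the corresponding group. Ballesteros, Franco Cordova, Guillen, and Toth \cite{BFGT} treat two interacting groups, both fully observed. They estimate the coupling matrix at high temperature and the limiting magnetisations at low temperature.

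All these methods need data from every group. A survey may, however, miss entire groups, and the statistician may not know how many there are. Such groups act on the observed voters only through the total field they exert, which is a single real number. One might therefore expect that no more than a few effective parameters can be recovered.

In this article, we show that a single group determines all the others, including those with which it has no direct interaction. We prove three results.
\begin{enumerate}
\item Two connected ferromagnetic models give the observed group the same rate function if and only if they coincide after equivalent groups have been merged (Theorem \ref{thm:ident}).
\item A bounded number of voters from one group, observed polynomially many times, suffices to estimate the number of groups, their sizes, and all their parameters, in every regime (Theorem \ref{thm:cons}).
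\item For known group sizes and almost all parameters, we determine the smallest number of voters needed for local estimation, and the local minimax rate jointly in the sample size, the number of observed voters, and the population size (Theorem \ref{thm:rate}). The order of the high temperature variance in \cite{BNT} is the case of a single group.
\end{enumerate}

For Ising models on sparse graphs, hidden vertices can be recovered when they are well separated \cite{BMS}. Under other assumptions, one can learn the marginal distribution of the observed spins without identifying the hidden part \cite{BKM,MMS}. For multi-species diffusions, \cite{Diff} gives an example in which a parameter of an unobserved species is recovered from an observed trajectory. The closest relatives of Theorem \ref{thm:ident} are the results of Sussmann \cite{Su}, Fefferman \cite{Fe}, and Vla\v{c}i\'c and B\"olcskei \cite{VB}, by which the output of a feedforward $\tanh$ network determines its weights. Albertini and Sontag \cite{AS} identify recurrent networks from their responses to time-dependent inputs. The mean-field equations form a $\tanh$ network with feedback, of which we see only the equilibrium response to one scalar input. We use Ax's theorem \cite{Ax} to remove the feedback and reduce the question to Sussmann's case of a single layer. The count of transcendence degrees involved is familiar from the theory of exponential fields (see \cite{Ki}). Our statistical arguments borrow two ideas from the study of Gaussian mixtures: counting sign changes to separate moments \cite{KMV}, and matching moments to obtain lower bounds \cite{WY}.

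Section \ref{sec:model} introduces the model. We state the three theorems in Section \ref{sec:results} and prove them in Section \ref{sec:proofs}. The Appendix collects the results we quote and two technical lemmas.

\section{\label{sec:model}The Curie-Weiss Model}

We write $\IN_{M}\coloneqq\{1,\ldots,M\}$. The population consists of groups $\lambda\in\IN_{M}$. Group $1$ is observed and has known size $N$. The other groups are called \emph{hidden}.

\begin{defn}
\label{def:model}A \emph{model} with $M$ groups is a triple $\theta=(a,J,h)$. It consists of relative sizes $a\in(0,\infty)^{M}$ with $a_{1}=1$, a symmetric matrix $J\in[0,\infty)^{M\times M}$, and external fields $h\in\IR^{M}$. We call two distinct groups $\lambda,\mu$ neighbours if $J_{\lambda\mu}>0$, and we require the resulting graph to be connected.

The model is \emph{$N$-admissible} if all $N_{\lambda}\coloneqq a_{\lambda}N$ are integers. In that case, the votes $X_{\lambda i}\in\{-1,1\}$, $\lambda\in\IN_{M}$, $i\in\IN_{N_{\lambda}}$, have the distribution
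\begin{equation}
\IP_{\theta,N}(X=x)\coloneqq Z_{\theta,N}^{-1}\exp\Bigg(\frac{1}{2N}\sum_{\lambda,\mu}J_{\lambda\mu}s_{\lambda}s_{\mu}+\sum_{\lambda}h_{\lambda}s_{\lambda}\Bigg),\qquad s_{\lambda}\coloneqq\sum_{i=1}^{N_{\lambda}}x_{\lambda i},\label{eq:CWM}
\end{equation}
where $Z_{\theta,N}$ is the partition function.
\end{defn}

The coupling parameter $\beta_{\lambda}$ of \cite{BNT} corresponds to $a_{\lambda}J_{\lambda\lambda}$. Connectedness is necessary for our problem, since groups outside the component of group $1$ are independent of the data. We write $S_{\lambda}\coloneqq\sum_{i}X_{\lambda i}$ for the voting margins, and we set $X_{i}\coloneqq X_{1i}$ and $T\coloneqq S_{1}/N$.

\begin{defn}
Let $\eta(t)\coloneqq\frac{1+t}{2}\ln\frac{1+t}{2}+\frac{1-t}{2}\ln\frac{1-t}{2}$, so that $\eta'=\artanh$. The \emph{free energy} is
\[
F_{\theta}(m)\coloneqq\sum_{\lambda}a_{\lambda}\eta(m_{\lambda})-\frac{1}{2}\sum_{\lambda,\mu}a_{\lambda}a_{\mu}J_{\lambda\mu}m_{\lambda}m_{\mu}-\sum_{\lambda}a_{\lambda}h_{\lambda}m_{\lambda},\qquad m\in[-1,1]^{M}.
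\]
The \emph{pressure} is $\Lambda(\theta)\coloneqq-\min F_{\theta}$, and the \emph{profile} of the observed group is
\[
\Phi_{\theta}(t)\coloneqq\min\{F_{\theta}(m)\,|\,m_{1}=t\},\qquad t\in[-1,1].
\]
\end{defn}

The function $I_{\theta}\coloneqq\Phi_{\theta}+\Lambda(\theta)$ is the large deviations rate function of $T$. Indeed, $\binom{k}{k(1+t)/2}$ lies between $e^{-k\eta(t)}/(k+1)$ and $e^{-k\eta(t)}$. Hence, for $N$-admissible models $\theta_{N}\to\theta$,
\begin{equation}
\max_{t}\Big|\frac{1}{N}\ln\IP_{\theta_{N},N}(T=t)+I_{\theta}(t)\Big|\xrightarrow[N\to\infty]{}0,\label{eq:LDP}
\end{equation}
where $t$ runs through the \emph{grid} $\{-1,-1+2/N,\ldots,1\}$.

\begin{notation}
The symbols $\IE$ and $\IV$ denote expectation and variance, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They never depend on $N$ or on the sample size.
\end{notation}

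\section{\label{sec:results}Reconstruction from the Votes of a Single Group}

\subsection{Identification of the Hidden Groups}

A hidden group can be split into two identical halves without changing (\ref{eq:CWM}). The next definition describes a more general redundancy. It is a weighted version of the equitable partitions of graph theory (see \cite{RSU}).

\begin{defn}
A partition of $\IN_{M}$ is \emph{equitable} for $\theta$ if $\{1\}$ is one of its classes and, for all classes $B,B'$, the numbers $h_{\lambda}$ and $\sum_{\mu\in B'}a_{\mu}J_{\lambda\mu}$ do not depend on the choice of $\lambda\in B$. The corresponding \emph{quotient} is the model whose groups are the classes, with
\[
a_{B}\coloneqq\sum_{\lambda\in B}a_{\lambda},\qquad J_{BB'}\coloneqq\frac{1}{a_{B}a_{B'}}\sum_{\lambda\in B,\,\mu\in B'}a_{\lambda}a_{\mu}J_{\lambda\mu},\qquad h_{B}\coloneqq h_{\lambda}\quad(\lambda\in B).
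\]
A model is \emph{reduced} if its only equitable partition is the one into singletons. A \emph{reduction} of $\theta$ is a reduced model obtained from $\theta$ by repeatedly taking quotients. Two models are \emph{isomorphic} if they differ only by a relabelling of the hidden groups.
\end{defn}

\begin{thm}
\label{thm:ident}Every model has a unique reduction up to isomorphism. For any two models $\theta$ and $\tilde{\theta}$, with possibly different numbers of groups, the following statements are equivalent:
\begin{enumerate}
\item $\Phi_{\theta}-\Phi_{\tilde{\theta}}$ is constant on some non-empty open interval.
\item $\Phi_{\theta}=\Phi_{\tilde{\theta}}$ on $[-1,1]$.
\item The reductions of $\theta$ and $\tilde{\theta}$ are isomorphic.
\end{enumerate}
\end{thm}

\begin{rem}
A model is reduced if the pairs $(J_{1\mu},h_{\mu})$, $\mu\geq2$, are distinct. It is also reduced if its graph is a path which starts at group $1$, because equivalent groups have the same graph distance from group $1$. So the far end of an arbitrarily long chain is determined by its first group, whatever the parameters are.

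On the other hand, take six hidden groups of equal size, field, and internal coupling, each coupled to group $1$ with the same strength. Joining them by equal couplings in a hexagon or in two triangles gives the same reduction, and hence the same profile. Note that the theorem concerns the rate function. Models with the same reduction may differ in terms of lower order in $N$.
\end{rem}

\subsection{An Estimator Based on a Bounded Number of Votes}

A sample consists of $n$ independent observations $x^{(1)},\ldots,x^{(n)}$ of $(X_{1},\ldots,X_{K})$, where $K\leq N$. By exchangeability, their distribution is determined by the correlations
\[
\rho_{j}(\theta)\coloneqq\IE_{\theta,N}X_{1}\cdots X_{j},\qquad j\in\IN_{K}.
\]
Theorem \ref{thm:ident} does not by itself provide a useful estimator. Measuring the probabilities in (\ref{eq:LDP}) on a fixed interval would take all $N$ votes and exponentially many observations. The next theorem shows that neither is needed.

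\begin{defn}
\label{def:est}For $1\leq j\leq k\leq N$ and $b\in[-1,1]$, set
\[
e_{j,k}^{b}(x)\coloneqq\binom{k}{j}^{-1}\sum_{B\subset\IN_{k},\,|B|=j}\ \prod_{i\in B}(x_{i}-b),\qquad\text{and let}\qquad\hat{\rho}_{j}\coloneqq\frac{1}{n}\sum_{l=1}^{n}e_{j,K}^{0}\big(x^{(l)}\big),\quad j\in\IN_{K}.
\]
Given a compact set $\Theta$ of models, the \emph{correlation estimator} $\hat{\theta}$ is a minimiser of $\max_{j\leq K}|\rho_{j}(\theta)-\hat{\rho}_{j}|$ among the $N$-admissible $\theta\in\Theta$.
\end{defn}

The statistic $\hat{\rho}_{2}$ is the pair correlation statistic of \cite{BNT}. A set of models with at most $M$ groups is called compact if its part with any given number of groups is compact. We write $\dist(\theta,\tilde{\theta})$ for the Euclidean distance minimised over relabellings of the hidden groups. We set it equal to $\infty$ if the numbers of groups differ.

\begin{thm}
\label{thm:cons}For each $M\in\IN$, there is an integer $K=K_{M}$ with the following property. Let $\Theta$ be any compact set of reduced models with at most $M$ groups, and let $\varepsilon>0$. Then, for all large enough $N$, all $n\geq N^{4K}$, and all $N$-admissible $\theta\in\Theta$, a sample from $\IP_{\theta,N}$ satisfies
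\[
\IP\big\{\dist(\hat{\theta},\theta)>\varepsilon\big\}\leq\frac{K}{N^{2}}.
\]
\end{thm}

In particular, $\hat{\theta}$ has the correct number of groups with probability tending to $1$. The set $\Theta$ may contain critical points and points of phase coexistence. Our proof gives no explicit value of $K_{M}$.

\subsection{The Optimal Number of Votes and the Optimal Rate}

We now suppose that $M$ and the sizes $a\in\IQ^{M}$ are known, and we let $N$ run through the values for which $aN$ has integer entries. We consider two families of models, in both of which all entries of $J$ are positive. In family A, both $J$ and $h$ are unknown, and the temperature is arbitrary. In family B, we have $h=0$, and the model is in the high temperature regime, i.e.\ $\diag(a)^{-1}-J$ is positive definite. Each family is an open subset of $\IR^{d}$, and we assign to it the order $\nu$ given in Table \ref{tab:fam}.

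\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Family & Unknown parameters & Dimension $d$ & Order $\nu$\\
\hline\hline
A & $J,h$ & $M(M+3)/2$ & $M(M+3)/2$\\
\hline
B & $J$ & $M(M+1)/2$ & $M(M+1)$\\
\hline
\end{tabular}
\caption{\label{tab:fam}The two families}
\end{table}

\begin{defn}
For a subset $U$ of either family, the \emph{minimax risk} is
\[
\mathcal{R}_{U}(n,K,N)\coloneqq\inf_{\check{\theta}}\sup_{\theta\in U}\IE\big|\check{\theta}-\theta\big|,
\]
where the infimum is over all estimators based on $n$ observations of $(X_{1},\ldots,X_{K})$.
\end{defn}

\begin{thm}
\label{thm:rate}In each of the families A and B, the following holds for Lebesgue-almost every $\theta_{0}$ and every sufficiently small closed ball $U$ centred at $\theta_{0}$. There are constants $c,C,N_{0}>0$ such that, for all $N\geq N_{0}$ and all $n\in\IN$:
\begin{enumerate}
\item If $K<\nu$, then $\mathcal{R}_{U}(n,K,N)\geq c$.
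\item If $\nu\leq K\leq N$, then
\[
c\,\min\Big\{1,\frac{N^{\nu-1}}{\sqrt{nK^{\nu}}}\Big\}\leq\mathcal{R}_{U}(n,K,N)\leq C\,\min\Big\{1,\frac{N^{\nu-1}}{\sqrt{nK^{\nu}}}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}
\item For $M=1$, we have $\nu=2$, and the rate is $N/(K\sqrt{n})$. This agrees with the high temperature variance in \cite{BNT}. With one hidden group in family B, six voters are necessary and sufficient, and accuracy $\varepsilon$ takes of the order of $N^{10}K^{-6}\varepsilon^{-2}$ observations. Thus the polynomial sample size in Theorem \ref{thm:cons} cannot be avoided, even if the whole of group $1$ is observed.
\item The estimate reconstructs the probability measure of the entire population. The Fisher information of (\ref{eq:CWM}) is the Hessian of $\ln Z_{\theta,N}$. By Lemma \ref{lem:laplace}, it is $O(N)$ on $U$ in family A. It is $O(1)$ in family B, on which $\Lambda$ is constant. So the total variation distance between $\IP_{\theta,N}$ and $\IP_{\tilde{\theta},N}$ is at most $C\sqrt{N}|\theta-\tilde{\theta}|$ and $C|\theta-\tilde{\theta}|$, respectively.
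\item The theorem is local and excludes a null set. In particular, we do not determine the optimal rate at critical points or under phase coexistence, where only Theorem \ref{thm:cons} applies.
\end{enumerate}
\end{rem}

\section{\label{sec:proofs}Proofs of Theorems \ref{thm:ident}, \ref{thm:cons}, and \ref{thm:rate}}

\subsection{Minimisers of the Free Energy}

Define the local fields $u_{\lambda}\coloneqq h_{\lambda}+\sum_{\mu}a_{\mu}J_{\lambda\mu}m_{\mu}$. Since $\eta'(\pm1)=\pm\infty$, every minimiser of $F_{\theta}$ subject to $m_{1}=t$ satisfies the mean-field equations
\begin{equation}
m_{\lambda}=\tanh u_{\lambda},\qquad\lambda\geq2.\label{eq:MF}
\end{equation}
A global minimiser satisfies this equation for $\lambda=1$ as well. We set
\[
H\coloneqq\Big(\frac{a_{\lambda}\delta_{\lambda\mu}}{1-m_{\lambda}^{2}}-a_{\lambda}a_{\mu}J_{\lambda\mu}\Big)_{\lambda,\mu\geq2},\qquad v\coloneqq(a_{\lambda}J_{\lambda1})_{\lambda\geq2}.
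\]
The matrix $H$ is the Hessian of $F_{\theta}$ in the hidden coordinates, so it is positive semi-definite at each constrained minimiser. For $M=1$, all statements about hidden groups are void.

\begin{lem}
\label{lem:min}For each $t\in(-1,1)$, there is a coordinatewise greatest minimiser $m(t)$ of $F_{\theta}$ subject to $m_{1}=t$. It has the following properties:
\begin{enumerate}
\item Almost every $t_{0}\in(-1,1)$ has a neighbourhood on which $m$ is analytic and $m_{\lambda}'>0$ for all $\lambda$.
\item If $t_{*}$ is a global minimiser of $\Phi_{\theta}$, then $m(t_{*})$ is the only minimiser subject to $m_{1}=t_{*}$, the matrix $H$ is positive definite at this point, and $m$ is analytic near $t_{*}$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with a standard lattice argument (cf.\ \cite{To}). Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. As $J$ has non-negative entries,
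\[
F_{\theta}(m\vee\tilde{m})+F_{\theta}(m\wedge\tilde{m})\leq F_{\theta}(m)+F_{\theta}(\tilde{m}).
\]
So if $m$ and $\tilde{m}$ are minimisers at $t\leq\tilde{t}$, respectively, then $m\vee\tilde{m}$ is a minimiser at $\tilde{t}$. Taking $t=\tilde{t}$, we see that a minimiser with the largest sum of coordinates is the greatest one. Taking $t<\tilde{t}$, we see that $m(t)$ is non-decreasing.

Next, we claim that at any constrained minimiser,
\begin{equation}
H\text{ is singular}\quad\Longrightarrow\quad Hw=0\text{ and }\langle v,w\rangle>0\text{ for some }w.\label{eq:PF}
\end{equation}
The off-diagonal entries of $H$ are non-positive. Replacing the entries of a null vector by their absolute values therefore does not increase the quadratic form, and we obtain a null vector $w\geq0$, $w\neq0$. Put $w_{1}\coloneqq0$. If $w_{\lambda}=0$ for a hidden $\lambda$, then $(Hw)_{\lambda}=0$ shows that $w$ vanishes at all neighbours of $\lambda$. If $\langle v,w\rangle=0$, the same holds for $\lambda=1$, and connectedness gives $w=0$. This proves (\ref{eq:PF}).

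1. Being monotone, $m$ is differentiable at almost every $t_{0}$. Differentiating (\ref{eq:MF}) at such a point gives
\begin{equation}
H\,(m_{\lambda}')_{\lambda\geq2}=v.\label{eq:ODE}
\end{equation}
So $v$ is orthogonal to the kernel of $H$, and $H$ is invertible by (\ref{eq:PF}). Since $m$ is continuous at $t_{0}$, it agrees near $t_{0}$ with the analytic solution of (\ref{eq:MF}) given by the implicit function theorem. Moreover, we have $m'\geq0$, $m_{1}'=1$, and $m_{\lambda}'=(1-m_{\lambda}^{2})\sum_{\mu}a_{\mu}J_{\lambda\mu}m_{\mu}'$ for $\lambda\geq2$. Hence strict positivity spreads from group $1$ to all groups.

2. Let $\tilde{m}\leq m(t_{*})$ be a minimiser at $t_{*}$. Both points are global minimisers of $F_{\theta}$, so they satisfy (\ref{eq:MF}) for all $\lambda\geq1$. If they agree in coordinate $\lambda$, then their local fields $u_{\lambda}$ agree. As they are ordered, they then agree at all neighbours of $\lambda$. They agree in coordinate $1$, so they are equal.

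Suppose that $H$ is singular, and take $w$ from (\ref{eq:PF}). The full Hessian of $F_{\theta}$ is positive semi-definite, and its quadratic form vanishes at $(0,w)$. So it annihilates this vector, and its first row gives $\langle v,w\rangle=0$, a contradiction. Finally, uniqueness implies that $m$ is continuous at $t_{*}$, and analyticity follows as before.
\end{proof}

Wherever $m$ is analytic, the chain rule and (\ref{eq:MF}) yield
\begin{equation}
\Phi_{\theta}'(t)=\artanh t-u_{1}(t).\label{eq:env}
\end{equation}

\subsection{Proof of Theorem \ref{thm:ident}}

The main step is the following proposition. It says that distinct solutions of mean-field equations satisfy no linear relation.

\begin{prop}
\label{prop:indep}Let $f_{1},\ldots,f_{q}$ be pairwise distinct real analytic functions with positive derivatives on an open interval. Suppose that $f_{j}=\tanh g_{j}$, where each $g_{j}$ is a real linear combination of $1,t,f_{1},\ldots,f_{q}$. Then the functions $1,t,f_{1},\ldots,f_{q}$ are linearly independent over $\IR$.
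\end{prop}

\begin{proof}
We may assume $q\geq1$. Fix $t_{0}$ in the interval and set $c_{j}\coloneqq g_{j}(t_{0})$. The functions $g_{j}-c_{j}$ generate a non-zero torsion-free abelian group. Let $w_{1},\ldots,w_{r}$ be a $\IZ$-basis of it. Then
\[
g_{j}=\langle k_{j},w\rangle+c_{j},\qquad k_{j}\in\IZ^{r},
\]
and the pairs $(k_{j},c_{j})$ are distinct. Set $z_{i}\coloneqq e^{2w_{i}}$. In multi-index notation,
\begin{equation}
f_{j}=\frac{e^{2c_{j}}z^{k_{j}}-1}{e^{2c_{j}}z^{k_{j}}+1}.\label{eq:rat}
\end{equation}
So the field $\IC(t,z_{1},\ldots,z_{r})$ contains all $f_{j}$. By hypothesis, it then contains all $g_{j}$, and hence all $w_{i}$. The $w_{i}$ vanish at $t_{0}$ and are linearly independent over $\IQ$. By Theorem \ref{thm:Ax}, the field has transcendence degree at least $r+1$ over $\IC$. Therefore its $r+1$ generators $t,z_{1},\ldots,z_{r}$ are algebraically independent.

Now suppose that $b+b_{0}t+\sum_{j}b_{j}f_{j}=0$. By (\ref{eq:rat}), this is an identity of rational functions in the independent variables $t,z_{1},\ldots,z_{r}$. Thus $b_{0}=0$, and
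\begin{equation}
b+\sum_{j}b_{j}\tanh\big(\langle k_{j},x\rangle+c_{j}\big)=0\qquad\text{for all }x\in\IR^{r}.\label{eq:layer}
\end{equation}
It remains to treat this single layer, as in \cite{Su}. We have $\langle k_{j},w'(t_{0})\rangle=g_{j}'(t_{0})>0$. So we can choose $\xi$ near $w'(t_{0})$ such that all $\alpha_{j}\coloneqq\langle k_{j},\xi\rangle$ are positive and the pairs $(\alpha_{j},c_{j})$ are distinct. Setting $x=s\xi$ turns (\ref{eq:layer}) into an identity of meromorphic functions of $s\in\IC$.

If some $b_{j}$ is non-zero, choose such a $j$ with $\alpha_{j}$ maximal. The $j$-th term has a pole at $s=(\mathrm{i}\pi/2-c_{j})/\alpha_{j}$. The poles of terms with $\alpha_{l}<\alpha_{j}$ lie further from the real axis. The poles of other terms with $\alpha_{l}=\alpha_{j}$ have a different real part. So this pole is not cancelled, which is impossible. Hence all $b_{j}$ vanish, and so does $b$.
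\end{proof}

\begin{lem}
\label{lem:quot}If $\bar{\theta}$ is a quotient of $\theta$, then $\Phi_{\bar{\theta}}=\Phi_{\theta}$.
\end{lem}

\begin{proof}
On vectors which are constant on the classes, $F_{\theta}$ equals $F_{\bar{\theta}}$. Hence $\Phi_{\theta}\leq\Phi_{\bar{\theta}}$.

Conversely, fix $m\in[-1,1]^{M}$. For each class $B$, let $q_{B}$ be the quantile function of the probability measure $\sum_{\lambda\in B}(a_{\lambda}/a_{B})\delta_{m_{\lambda}}$. If $J_{BB'}>0$, the weights $a_{\lambda}a_{\mu}J_{\lambda\mu}/(a_{B}a_{B'}J_{BB'})$ define a coupling of the measures belonging to $B$ and $B'$, because the partition is equitable. The expectation of the product is largest under the monotone coupling, so
\[
\sum_{\lambda\in B,\,\mu\in B'}a_{\lambda}a_{\mu}J_{\lambda\mu}m_{\lambda}m_{\mu}\leq a_{B}a_{B'}J_{BB'}\int_{0}^{1}q_{B}(s)q_{B'}(s)\,\mathrm{d}s.
\]
If $J_{BB'}=0$, both sides vanish. The other terms of $F_{\theta}(m)$ depend only on the measures of the individual classes, and $q_{\{1\}}=m_{1}$. Therefore $F_{\theta}(m)\geq\int_{0}^{1}F_{\bar{\theta}}(q(s))\,\mathrm{d}s\geq\Phi_{\bar{\theta}}(m_{1})$.
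\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
By Lemma \ref{lem:quot}, all assertions follow once we show that two reduced models $\theta,\tilde{\theta}$ which satisfy statement 1 are isomorphic.

By Lemma \ref{lem:min}, we can shrink the interval so that $m$ and $\tilde{m}$ are both analytic on it, with positive derivatives. By (\ref{eq:env}), we have $u_{1}=\tilde{u}_{1}$. We apply Proposition \ref{prop:indep} to the distinct functions among the hidden coordinates of $m$ and $\tilde{m}$, taken together. These functions, $1$, and $t$ are linearly independent. So we may compare coefficients in any identity between local fields.

Partition the groups of $\theta$ according to equality of the functions $m_{\lambda}$. Then $\{1\}$ is a class. If two hidden groups $\lambda,\mu$ lie in the same class, then $u_{\lambda}=u_{\mu}$ by (\ref{eq:MF}), and comparing coefficients shows that the partition is equitable. As $\theta$ is reduced, the functions $m_{\lambda}$ are pairwise distinct. The same holds for $\tilde{\theta}$.

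Say that a group $\lambda$ of $\theta$ is \emph{matched} with a group $\tilde{\lambda}$ of $\tilde{\theta}$ if $m_{\lambda}=\tilde{m}_{\tilde{\lambda}}$. Each group has at most one partner, and the two observed groups are matched. Every matched pair satisfies $u_{\lambda}=\tilde{u}_{\tilde{\lambda}}$. Comparing coefficients in this identity, we find that all neighbours of $\lambda$ and of $\tilde{\lambda}$ have partners. By connectedness, the matching is a bijection, and we relabel so that it is the identity. The same comparison now gives
\[
h_{\lambda}=\tilde{h}_{\lambda},\qquad a_{\mu}J_{\lambda\mu}=\tilde{a}_{\mu}\tilde{J}_{\lambda\mu},\qquad\lambda,\mu\in\IN_{M}.
\]
Since $J$ and $\tilde{J}$ are symmetric, $a_{\mu}/a_{\lambda}=\tilde{a}_{\mu}/\tilde{a}_{\lambda}$ holds for all neighbours $\lambda,\mu$. As $a_{1}=\tilde{a}_{1}=1$, we conclude that $a=\tilde{a}$ and $J=\tilde{J}$.
\end{proof}

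\subsection{Proof of Theorem \ref{thm:cons}}

We first bound the number of phases and the order of contact of two profiles.

\begin{lem}
\label{lem:finite}There are integers $R\geq1$ and $L\geq2$, depending only on $M$, such that the following holds for all models $\theta,\tilde{\theta}$ with at most $M$ groups:
\begin{enumerate}
\item $I_{\theta}$ has at most $R$ zeros.
\item If $\theta$ and $\tilde{\theta}$ are reduced and not isomorphic, and $t_{*}$ is a common zero of $I_{\theta}$ and $I_{\tilde{\theta}}$, then $\Phi_{\theta}^{(j)}(t_{*})\neq\Phi_{\tilde{\theta}}^{(j)}(t_{*})$ for some $2\leq j\leq L$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The zeros form a compact subset of $(-1,1)$, and $I_{\theta}$ is analytic near each of them by Lemma \ref{lem:min}. The set of non-isolated zeros is therefore both open and compact, and hence empty. So there are finitely many zeros. The set $\{(\theta,t)\,|\,I_{\theta}(t)=0\}$ is definable in the real exponential field, and Theorem \ref{thm:Wilkie} gives a uniform bound.

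2. Consider the finitely generated $\IR$-algebra
\[
\mathcal{A}\coloneqq\IR\big[a,J,m,(1-m_{1}^{2})^{-1},\ldots,(1-m_{M}^{2})^{-1},(\det H)^{-1}\big].
\]
By (\ref{eq:ODE}), differentiation along the curve $m(t)$ is given by the derivation
\begin{equation}
\mathcal{D}\coloneqq\partial_{m_{1}}+\sum_{\lambda\geq2}(H^{-1}v)_{\lambda}\,\partial_{m_{\lambda}}\label{eq:der}
\end{equation}
of $\mathcal{A}$. By (\ref{eq:env}), $\Phi_{\theta}''=(1-m_{1}^{2})^{-1}-J_{11}-\langle v,H^{-1}v\rangle$. So for each $j\geq2$, the number $\Phi_{\theta}^{(j)}(t_{*})$ is the value at $(a,J,m(t_{*}))$ of a fixed element of $\mathcal{A}$.

For given numbers of groups, the differences $\Phi_{\theta}^{(j)}(t_{*})-\Phi_{\tilde{\theta}}^{(j)}(t_{*})$, $j\geq2$, are thus values of fixed elements of the tensor product of two such algebras. By Hilbert's basis theorem, the ideal generated by these elements is generated by those with $j\leq L$, for some $L$. We take the largest $L$ over the finitely many pairs of numbers of groups. If the differences vanish for $2\leq j\leq L$, they vanish for all $j\geq2$. The first derivatives are both zero at $t_{*}$. So $\Phi_{\theta}-\Phi_{\tilde{\theta}}$ is constant near $t_{*}$, which contradicts Theorem \ref{thm:ident}.
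\end{proof}

Let $\theta[t]$ be the system which consists of the hidden groups of $\theta$, with their sizes and couplings, and with the fields $h_{\lambda}+J_{\lambda1}t$. Summing (\ref{eq:CWM}) over the hidden spins gives
\begin{equation}
\IP_{\theta,N}(T=t)=Z_{\theta,N}^{-1}\binom{N}{N(1+t)/2}\exp\Big(\frac{N}{2}J_{11}t^{2}+Nh_{1}t\Big)Z_{\theta[t],N}.\label{eq:pmf}
\end{equation}
Similarly, $\Phi_{\theta}(t)=\eta(t)-J_{11}t^{2}/2-h_{1}t-\Lambda(\theta[t])$. If $t_{*}$ is a zero of $I_{\theta}$, then Lemma \ref{lem:min} shows that $\theta[t_{*}]$ satisfies the hypothesis of Lemma \ref{lem:laplace}. This is so even when the full model is critical or has several phases.

\begin{prop}
\label{prop:sep}Set $K\coloneqq R(L+2)$. Let $\theta,\tilde{\theta}$ be non-isomorphic reduced models with at most $M$ groups. Let $\theta_{N}\to\theta$ and $\tilde{\theta}_{N}\to\tilde{\theta}$ be $N$-admissible, where $N\to\infty$ along some sequence. Then there is a $c>0$ such that, for all large $N$ in the sequence,
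\[
\Delta_{N}\coloneqq\max_{j\leq K}\big|\rho_{j}(\theta_{N})-\rho_{j}(\tilde{\theta}_{N})\big|\geq cN^{2-2K}.
\]
\end{prop}

\begin{proof}
Let $p$ and $\tilde{p}$ be the probability mass functions of $T$ under $\theta_{N}$ and $\tilde{\theta}_{N}$. Choose small disjoint closed intervals in $(-1,1)$ centred at the zeros of $I_{\theta}I_{\tilde{\theta}}$. There are at most $2R$ of them. By (\ref{eq:LDP}), we have $p+\tilde{p}\leq e^{-cN}$ outside these intervals.

\emph{Sign changes.} On an interval around a zero of only one rate function, one of the ratios $p/\tilde{p}$ and $\tilde{p}/p$ is uniformly exponentially small. So $p-\tilde{p}$ has constant sign there.

Now consider a common zero $t_{*}$. The binomial coefficients in (\ref{eq:pmf}) cancel in $\ell_{N}\coloneqq\ln(p/\tilde{p})$, which thereby extends to a smooth function of $t$. By Lemma \ref{lem:laplace}, for each $j\geq1$, we have $N^{-1}\ell_{N}^{(j)}\to\Phi_{\tilde{\theta}}^{(j)}-\Phi_{\theta}^{(j)}$ uniformly near $t_{*}$. By Lemma \ref{lem:finite}, there is a $j\leq L$ such that
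\begin{equation}
\big|\ell_{N}^{(j)}\big|\geq cN\label{eq:jder}
\end{equation}
on the interval, provided it is small enough. By Rolle's theorem, $\ell_{N}$ has at most $L$ zeros there. Altogether, the sequence of values of $p-\tilde{p}$ at the grid points in our intervals has at most $RL+2R=K$ sign changes.

\emph{A point of discrepancy.} We claim that $|p-\tilde{p}|\geq cN^{-L}$ at one of these grid points. Let $t_{N}$ maximise $p$. Then $p(t_{N})\geq1/(N+1)$, so $t_{N}$ lies within $o(1)$ of a zero of $I_{\theta}$. If this is not a zero of $I_{\tilde{\theta}}$, the claim holds at $t_{N}$.

Otherwise, take $j$ from (\ref{eq:jder}) and consider the $j+1$ consecutive grid points starting at $t_{N}$. By (\ref{eq:pmf}), the ratios of neighbouring values of $p$ are bounded above and below on our intervals. So $p\geq c/N$ at all of these points. By (\ref{eq:jder}), the $j$-th finite difference of $\ell_{N}$ over them has absolute value at least $cN^{1-j}$. Hence $|\ell_{N}|\geq cN^{1-L}$ at one of them. Since $|p-\tilde{p}|=p\,|1-e^{-\ell_{N}}|$, the claim follows.

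\emph{A separating polynomial.} For each sign change, choose a midpoint $s_{i}$ of two adjacent grid points which lies between the two entries of opposite sign. Let $g(t)\coloneqq\pm\prod_{i}(t-s_{i})$, with the sign chosen so that $g\cdot(p-\tilde{p})\geq0$ at all grid points in our intervals. This polynomial has degree at most $K$, and $|g|\geq N^{-K}$ on the grid. The absolute values of its coefficients sum to at most $2^{K}$. Therefore
\[
2^{K}\max_{j\leq K}\Big|\sum_{t}t^{j}\big(p(t)-\tilde{p}(t)\big)\Big|\geq\sum_{t}g(t)\big(p(t)-\tilde{p}(t)\big)\geq cN^{-K-L}-CNe^{-cN}.
\]
Expanding $T^{j}$ shows that $\IE T^{j}$ is a convex combination of $1,\rho_{1},\ldots,\rho_{j}$, with weights which depend only on $N$ and $j$. So the left hand side is at most $2^{K}\Delta_{N}$. As $L\leq K-2$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Let $K_{M}\coloneqq R(L+2)$. We have $\IE\hat{\rho}_{j}=\rho_{j}(\theta)$ and $\IV\hat{\rho}_{j}\leq1/n\leq N^{-4K}$. By Chebyshev's inequality, $\max_{j}|\hat{\rho}_{j}-\rho_{j}(\theta)|\leq N^{1-2K}$ holds with probability at least $1-K/N^{2}$. On this event,
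\begin{equation}
\max_{j\leq K}\big|\rho_{j}(\hat{\theta})-\rho_{j}(\theta)\big|\leq2N^{1-2K}.\label{eq:fit}
\end{equation}
Suppose that, for infinitely many $N$, two $N$-admissible models in $\Theta$ at distance greater than $\varepsilon$ satisfy (\ref{eq:fit}). By compactness, they converge along a subsequence to two non-isomorphic reduced models. This contradicts Proposition \ref{prop:sep}. So, for large $N$, (\ref{eq:fit}) implies $\dist(\hat{\theta},\theta)\leq\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\mathcal{J}\coloneqq\{1,2,\ldots,\nu\}$ in family A and $\mathcal{J}\coloneqq\{2,4,\ldots,\nu\}$ in family B. In both cases, $\mathcal{J}$ has $d$ elements. We first show that the limiting cumulants of $S_{1}$ of these orders are local coordinates.

\begin{lem}
\label{lem:generic}For almost every $\theta_{0}$ in either family, $F_{\theta_{0}}$ has a unique minimiser, its Hessian there is positive definite, and the map $\Psi\coloneqq(\partial_{h_{1}}^{j}\Lambda)_{j\in\mathcal{J}}$, restricted to the family, has an invertible derivative at $\theta_{0}$.
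\end{lem}

\begin{proof}
In family B, the Hessian of $F_{\theta}$ is positive definite everywhere, and the minimiser is $0$. In family A, consider the smooth map
\begin{equation}
(J,m)\mapsto(J,h),\qquad h_{\lambda}\coloneqq\artanh m_{\lambda}-\sum_{\mu}a_{\mu}J_{\lambda\mu}m_{\mu},\label{eq:param}
\end{equation}
which assigns to $m$ the fields that make it a critical point. By Sard's theorem, all critical points are non-degenerate for almost every $(J,h)$. The pressure is convex in $h$, and each minimiser provides a subgradient $(a_{\lambda}m_{\lambda})_{\lambda}$. Hence the minimiser is unique almost everywhere.

Let $m_{*}=m(t_{*})$ be a unique non-degenerate minimiser, so that $\Phi_{\theta}''(t_{*})>0$. Adding a small $s$ to $h_{1}$ leaves the curve $m(t)$ unchanged. It moves the minimiser to $m(t(s))$, where $\Phi_{\theta}'(t(s))=s$, and thus $t'(0)>0$. The derivative of $\Lambda$ in a direction $(\dot{J},\dot{h})$ is the value at the minimiser of
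\[
Q(m)\coloneqq\frac{1}{2}\sum_{\lambda,\mu}a_{\lambda}a_{\mu}\dot{J}_{\lambda\mu}m_{\lambda}m_{\mu}+\sum_{\lambda}a_{\lambda}\dot{h}_{\lambda}m_{\lambda}.
\]
So the derivative of $\Psi$ in this direction consists of the derivatives of $s\mapsto Q(m(t(s)))$ at $0$ of the orders $j\in\mathcal{J}$. In family B, we have $\dot{h}=0$, and this function is even. In both families, the direction therefore lies in the kernel if and only if
\[
Q(m(t))-Q(m_{*})=O\big(|t-t_{*}|^{\nu+1}\big).
\]
Let $Q_{1},\ldots,Q_{d}$ be the monomials in $m$ of degree $1$ or $2$ in family A, and those of degree $2$ in family B. With $\mathcal{D}$ as in (\ref{eq:der}), the derivative of $\Psi$ is invertible if and only if
\[
W(J,m)\coloneqq\det\big(\mathcal{D}^{j}Q_{i}\big)_{i\leq d,\,j\in\mathcal{J}}
\]
is non-zero at $m=m_{*}$. This is a rational function of $(J,m)$. To see that it does not vanish identically, we may evaluate it on any solution curve of (\ref{eq:MF}) on which $H$ is invertible, for any real symmetric $J$.

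In family A, take $h=0$ and $J_{\lambda\mu}=0$ for all $\lambda,\mu\geq2$. Choose $J_{12},\ldots,J_{1M}$ linearly independent over $\IQ$. The functions $t$ and $m_{\lambda}(t)=\tanh(J_{1\lambda}t)$, $\lambda\geq2$, are then algebraically independent. So the derivatives of the functions $Q_{i}(m(t))$ are linearly independent. They are analytic, and hence their Wronskian $W(J,m(t))$ is not identically zero. Thus $\{W=0\}$ is a null set, and so is its image under (\ref{eq:param}).

In family B, we must show that $W(J,0)$ is not identically zero. Take $\gamma_{2},\ldots,\gamma_{M}$ from Lemma \ref{lem:series} and $\delta>0$. Set $J_{1\lambda}\coloneqq\gamma_{\lambda}/\delta$ and $a_{\lambda}J_{\lambda\lambda}\coloneqq-1/\delta$ for $\lambda\geq2$, and let all other entries be zero. Then (\ref{eq:MF}) reads
\[
m_{\lambda}=\gamma_{\lambda}t-\delta\artanh m_{\lambda}.
\]
So $(t,m_{2},\ldots,m_{M})$ and $(t,\artanh m_{2},\ldots,\artanh m_{M})$ differ by an invertible linear map. As $\delta\to0$, the Taylor coefficients of $\artanh m_{\lambda}(t)$ at $0$ converge to those of $\artanh(\gamma_{\lambda}t)$. By Lemma \ref{lem:series}, $W(J,0)\neq0$ for small $\delta$.
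\end{proof}

From now on, we fix such a $\theta_{0}$ and a small closed ball $U$ around it, and we take $N$ large. All constants are uniform in $\theta\in U$ and in $K$. Let
\[
\sigma_{j}(\theta)\coloneqq N^{-1}\partial_{h_{1}}^{j}\ln Z_{\theta,N},\qquad\Psi_{N}\coloneqq(\sigma_{j})_{j\in\mathcal{J}},
\]
so that $N\sigma_{j}$ is the $j$-th cumulant of $S_{1}$. By Lemma \ref{lem:laplace}, each $\sigma_{j}$ is bounded, and $\Psi_{N}\to\Psi$ in $C^{1}(U)$. So the derivative of $\Psi_{N}$ is uniformly close on $U$ to a fixed invertible matrix. By the inverse function theorem, $\Psi_{N}(U)$ contains a ball of fixed radius around $\Psi_{N}(\theta_{0})$, and
\begin{equation}
c\,|\theta-\tilde{\theta}|\leq|\Psi_{N}(\theta)-\Psi_{N}(\tilde{\theta})|\leq C\,|\theta-\tilde{\theta}|,\qquad\theta,\tilde{\theta}\in U.\label{eq:bilip}
\end{equation}
We write $b\coloneqq\IE X_{1}$, and $\Vert\cdot\Vert_{q}$ for the $L^{q}$ norm.

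\begin{lem}
\label{lem:mix}For each $\theta\in U$, there is a random variable $\tau\in(-1,1)$ such that, given $\tau$, the votes $X_{1},\ldots,X_{N}$ are independent with mean $\tau$. Moreover, $1-b^{2}\geq c$, and the following statements hold:
\begin{enumerate}
\item $\Vert e_{j,k}^{b}\Vert_{q}\leq(C_{q}\,j/k)^{j/2}$ for all $1\leq j\leq k\leq N$ and $q\geq1$.
\item $\IP_{\theta,N}(X_{1}=x_{1},\ldots,X_{K}=x_{K})\geq c\prod_{i\leq K}\frac{1+bx_{i}}{2}$ for all $K\leq N$ and all $x$.
\item Let $\kappa_{j}$ be the $j$-th cumulant of $\tau$, and set $y(\theta)\coloneqq(N^{j-1}\kappa_{j})_{j\leq\nu}$. Then $|\theta-\tilde{\theta}|\leq C|y(\theta)-y(\tilde{\theta})|$ on $U$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the Hubbard-Stratonovich transformation. Let $G$ be an independent standard normal variable, and set
\[
Y\coloneqq h_{1}+\frac{1}{N}\sum_{\mu=1}^{M}J_{1\mu}S_{\mu}+\sqrt{\frac{J_{11}}{N}}\,G,\qquad\tau\coloneqq\tanh Y.
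\]
In the joint density of $Y$ and all votes, the votes of group $1$ appear only through the factor $e^{YS_{1}}$. This gives the conditional independence.

By Lemma \ref{lem:laplace}, the second derivatives of $\ln Z_{\theta,N}$ in $h$ are $O(N)$ near $\theta_{0}$. So $\ln\IE e^{s(S_{\mu}-\IE S_{\mu})}\leq CNs^{2}$ for $|s|$ below a fixed constant. For larger $|s|$, the same bound follows from $|S_{\mu}|\leq CN$. Hence $Y-\IE Y$ is sub-Gaussian with variance proxy $C/N$. The same holds for $\tau-b$, because $\tanh$ is Lipschitz and $b=\IE\tau$. Also, $\IE Y$ is bounded, and Taylor's formula gives $b=\tanh\IE Y+O(1/N)$. In particular, $1-b^{2}\geq c$.

1. Let $V\coloneqq k^{-1/2}\sum_{i\leq k}(X_{i}-b)$. By Hoeffding's lemma, applied conditionally on $\tau$,
\[
\IE e^{sV}\leq e^{s^{2}/2}\,\IE e^{s\sqrt{k}(\tau-b)}\leq e^{Cs^{2}},\qquad s\in\IR.
\]
For $z\in\IC$ and $\xi\in\IR$, we have $|1+z\xi|\leq\exp(\xi\operatorname{Re}z+|z|^{2}\xi^{2}/2)$. So on the circle $|z|=\sqrt{j/k}$,
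\[
\Big|\prod_{i\leq k}\big(1+z(X_{i}-b)\big)\Big|\leq\exp\big(\sqrt{j}\,|V|+2j\big).
\]
The coefficient of $z^{j}$ in this product is $\binom{k}{j}e_{j,k}^{b}$. Cauchy's estimate and $\binom{k}{j}\geq(k/j)^{j}$ give $|e_{j,k}^{b}|\leq(j/k)^{j/2}\exp(\sqrt{j}\,|V|+2j)$, and the claim follows. (See \cite{HN} for related bounds on elementary symmetric polynomials.)

2. By Jensen's inequality, the logarithm of the left hand side is at least $\sum_{i}\IE\ln\frac{1+x_{i}\tanh Y}{2}$. The functions $\ln(1\pm\tanh)$ have bounded second derivatives, and $\IV Y\leq C/N$. So each summand equals $\ln\frac{1+bx_{i}}{2}+O(1/N)$.

3. Given $\tau$, the $r$-th cumulant of $S_{1}$ is $NP_{r}(\tau)$, where $P_{r}$ is a polynomial of degree $r$ and $P_{1}(\tau)=\tau$. By the first part of Theorem \ref{thm:cum},
\[
\sigma_{j}=\sum_{\{B_{1},\ldots,B_{l}\}}N^{l-1}\,\kappa\big(P_{|B_{1}|}(\tau),\ldots,P_{|B_{l}|}(\tau)\big),
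\]
where the sum is over the partitions of $\IN_{j}$. By the second part, each joint cumulant on the right is a fixed linear combination of products $\prod_{i}\kappa_{r_{i}}$ with $\sum_{i}r_{i}\leq j$ and $\sum_{i}(r_{i}-1)\geq l-1$. Substituting $\kappa_{r}=N^{1-r}y_{r}$ leaves no positive power of $N$. We obtain
\[
\sigma_{j}=\big(1+O(1/N)\big)\,y_{j}+\text{a fixed polynomial in }y_{1},\ldots,y_{j-1},1/N,
\]
where the coefficient of $y_{j}$ depends only on $j$ and $N$. By induction, $y$ is bounded on $U$. Hence $|\Psi_{N}(\theta)-\Psi_{N}(\tilde{\theta})|\leq C|y(\theta)-y(\tilde{\theta})|$, and (\ref{eq:bilip}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bound.} Let $K\geq\nu$. The moments of $\tau$ are $\rho_{1},\rho_{2},\ldots$, so $\kappa_{j}=\Gamma_{j}(\rho_{1},\ldots,\rho_{j})$, where $\Gamma_{j}$ is the polynomial which expresses the $j$-th cumulant in terms of moments. Set
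\[
\hat{\kappa}_{j}\coloneqq\Gamma_{j}(\hat{\rho}_{1},\ldots,\hat{\rho}_{j}),\qquad\hat{y}\coloneqq(N^{j-1}\hat{\kappa}_{j})_{j\leq\nu},
\]
and let $\check{\theta}$ minimise $|y(\cdot)-\hat{y}|$ over $U$. By Lemma \ref{lem:mix}, $|\check{\theta}-\theta|\leq C|\hat{y}-y(\theta)|$.

To bound this error, let $\hat{\zeta}_{i}$ be the sample mean of $K^{i/2}e_{i,K}^{b}$, and let $\zeta_{i}\coloneqq\IE\hat{\zeta}_{i}$. With $e_{0,K}^{0}\coloneqq1$, we have $e_{i,K}^{b}=\sum_{r}\binom{i}{r}(-b)^{i-r}e_{r,K}^{0}$. This is the rule by which moments transform under a shift by $b$. A shift affects only the first cumulant, and the $j$-th cumulant is homogeneous of degree $j$ under scaling. These are polynomial identities, so
\[
K^{j/2}(\hat{\kappa}_{j}-\kappa_{j})=\Gamma_{j}(\hat{\zeta}_{1},\ldots,\hat{\zeta}_{j})-\Gamma_{j}(\zeta_{1},\ldots,\zeta_{j}).
\]
By statement 1 of Lemma \ref{lem:mix} and the Marcinkiewicz-Zygmund inequality, $|\zeta_{i}|\leq C$ and $\Vert\hat{\zeta}_{i}-\zeta_{i}\Vert_{q}\leq C_{q}/\sqrt{n}$ for all $i\leq\nu$ and $q\geq2$. H\"older's inequality now yields
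\[
\IE|\hat{y}_{j}-y_{j}|\leq C\frac{N^{j-1}}{\sqrt{nK^{j}}}\leq C\frac{N^{\nu-1}}{\sqrt{nK^{\nu}}},\qquad j\leq\nu.
\]
Since also $|\check{\theta}-\theta|\leq\operatorname{diam}U$, the upper bound follows.

\emph{Lower bound.} For a fixed small $s_{0}>0$, define a smooth curve in $U$ by
\[
\theta_{s}\coloneqq\Psi_{N}^{-1}\big(\Psi_{N}(\theta_{0})+(0,\ldots,0,s)\big),\qquad0\leq s\leq s_{0}.
\]
By (\ref{eq:bilip}), it has bounded speed, and $|\theta_{s}-\theta_{0}|\geq cs$. All cumulants of $T$ of order less than $\nu$ are constant along it, as the odd ones vanish in family B. Hence so are the moments of these orders. Each $e_{j,N}^{b}$ is a symmetric polynomial of degree $j$ in the votes of group $1$, and therefore a polynomial of degree at most $j$ in $T$. In particular, $\rho_{j}=\IE e_{j,N}^{0}$ is constant along the curve for $j<\nu$. If $K<\nu$, the sample thus has the same distribution under $\theta_{0}$ and $\theta_{s_{0}}$. This proves statement 1.

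Now let $K\geq\nu$, fix $s$, and take all expectations under $\theta_{s}$. The score
\[
\psi(t)\coloneqq\frac{\mathrm{d}}{\mathrm{d}s}\ln\IP_{\theta_{s},N}(T=t)
\]
satisfies $\IE\,\psi(T)T^{j}=0$ for $0\leq j<\nu$. By (\ref{eq:pmf}), $\psi$ extends to a smooth function on $[-1,1]$ with $|\psi|\leq CN$. By Lemmas \ref{lem:min} and \ref{lem:laplace}, its derivatives up to order $\nu$ are $O(N)$ on an interval of fixed length centred at $b$. Let $P$ be its Taylor polynomial of degree $\nu-1$ at $b$. Then $|\psi(t)-P(t)|\leq CN|t-b|^{\nu}$ on all of $[-1,1]$. Using the orthogonality of $\psi(T)$ and $P(T)$, and statement 1 of Lemma \ref{lem:mix} for $T-b=e_{1,N}^{b}$, we get
\begin{equation}
\Vert\psi(T)\Vert_{2}\leq\Vert\psi(T)-P(T)\Vert_{2}\leq CN^{1-\nu/2}.\label{eq:score}
\end{equation}

Let $p_{s}$ be the probability mass function of $(X_{1},\ldots,X_{K})$, let $\dot{p}_{s}$ be its derivative in $s$, and let $\mathcal{I}_{s}\coloneqq\sum_{x}\dot{p}_{s}(x)^{2}/p_{s}(x)$ be the Fisher information. The conditional distribution of these votes given $T$ does not depend on $s$. So $\sum_{x}\dot{p}_{s}(x)f(x)=\IE\,\psi(T)f(X_{1},\ldots,X_{K})$ for every $f$, and $\mathcal{I}_{s}\leq\Vert\psi(T)\Vert_{2}^{2}$.

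For a second bound, we use statement 2 of Lemma \ref{lem:mix} to replace the denominator $p_{s}$ by the product measure with mean $b$. The functions $\prod_{i\in B}(x_{i}-b)/\sqrt{1-b^{2}}$, $B\subset\IN_{K}$, form an orthonormal basis for this measure. Parseval's identity and exchangeability give
\[
\mathcal{I}_{s}\leq C\sum_{j=1}^{K}\binom{K}{j}(1-b^{2})^{-j}\big(\IE\,\psi(T)e_{j,N}^{b}\big)^{2}.
\]
The terms with $j<\nu$ vanish. For the others, we use $\binom{K}{j}\leq(eK/j)^{j}$, the Cauchy-Schwarz inequality, and statement 1 of Lemma \ref{lem:mix}. For some constant $C_{0}$, this yields
\[
\mathcal{I}_{s}\leq C\Vert\psi(T)\Vert_{2}^{2}\sum_{j=\nu}^{K}\Big(\frac{C_{0}K}{N}\Big)^{j}.
\]
We apply this bound if $C_{0}K/N\leq1/2$, and the first bound otherwise. In both cases, (\ref{eq:score}) gives
\[
\mathcal{I}_{s}\leq C\Big(\frac{K}{N}\Big)^{\nu}\Vert\psi(T)\Vert_{2}^{2}\leq CK^{\nu}N^{2-2\nu}.
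\]
Integrating along the curve, we obtain $\sum_{x}(\sqrt{p_{s}(x)}-\sqrt{p_{0}(x)})^{2}\leq Cs^{2}K^{\nu}N^{2-2\nu}$. The squared Hellinger distance is subadditive for product measures. So for $s\coloneqq c\min\{1,N^{\nu-1}/\sqrt{nK^{\nu}}\}$ with $c$ small, the distributions of the sample under $\theta_{0}$ and $\theta_{s}$ have total variation distance at most $1/2$. By Le Cam's two-point argument, every estimator has expected error at least $|\theta_{s}-\theta_{0}|/4$ at one of these two points. This is the lower bound in statement 2.
\end{proof}

\appendix
\section*{Appendix}

We first state three known results. The first is the special case of \cite[Theorem 3]{Ax} for power series in one variable.

\begin{thm}[Ax]
\label{thm:Ax}Let $r\geq1$, and let $w_{1},\ldots,w_{r}\in\IC[[t]]$ have no constant term and be linearly independent over $\IQ$. Then $\IC(w_{1},\ldots,w_{r},e^{w_{1}},\ldots,e^{w_{r}})$ has transcendence degree at least $r+1$ over $\IC$.
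\end{thm}

The second combines the o-minimality of the real exponential field \cite{Wi} with uniform finiteness in o-minimal structures \cite[Chapter 3]{vdD}.

\begin{thm}
\label{thm:Wilkie}Let $E\subset\IR^{k}\times\IR$ be definable by a first-order formula in $(\IR,+,\cdot,<,\exp)$. Then there is an $R\in\IN$ such that every finite fibre $\{t\,|\,(x,t)\in E\}$ has at most $R$ elements.
\end{thm}

\begin{thm}[Brillinger \cite{Br}, Leonov and Shiryaev \cite{LS}]
\label{thm:cum}Let $S$ and $\tau$ be bounded random variables. Write $\kappa_{j}(\cdot)$ for the $j$-th cumulant and $\kappa(\cdot,\ldots,\cdot)$ for the joint cumulant.
\begin{enumerate}
\item $\kappa_{j}(S)=\sum\kappa\big(\kappa_{|B_{1}|}(S\,|\,\tau),\ldots,\kappa_{|B_{l}|}(S\,|\,\tau)\big)$, where the sum is over all partitions $\{B_{1},\ldots,B_{l}\}$ of $\IN_{j}$.
\item Let $D_{1},\ldots,D_{l}$ be disjoint non-empty finite sets. Then $\kappa(\tau^{|D_{1}|},\ldots,\tau^{|D_{l}|})=\sum_{\mathcal{P}}\prod_{B\in\mathcal{P}}\kappa_{|B|}(\tau)$. The sum is over those partitions $\mathcal{P}$ of $\bigcup_{i}D_{i}$ whose blocks connect all the sets $D_{i}$. Any such partition satisfies $\sum_{B\in\mathcal{P}}(|B|-1)\geq l-1$.
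\end{enumerate}
\end{thm}

The next lemma is a version of Laplace's method with derivatives. It applies to any triple $(a,J,h)$ with positive sizes and symmetric $J$, where $Z$, $F$, and $\Lambda$ are given by the formulas of Section \ref{sec:model}. Neither $a_{1}=1$ nor connectedness is required.

\begin{lem}
\label{lem:laplace}Suppose that $F_{\theta_{0}}$ has a unique minimiser, at which its Hessian is positive definite. Then $\Lambda$ is analytic on a neighbourhood of $\theta_{0}$. For each partial derivative $\partial^{\alpha}$ in the variables $(J,h)$, all large $N$, and all $N$-admissible $\theta$ in this neighbourhood,
\[
\big|\partial^{\alpha}\big(\ln Z_{\theta,N}-N\Lambda(\theta)\big)\big|\leq C_{\alpha}.
\]
\end{lem}

\begin{proof}
Near $\theta_{0}$, the minimiser remains unique and non-degenerate, and it is analytic in $\theta$ by the implicit function theorem. Set $G\coloneqq F_{\theta}+\Lambda(\theta)\geq0$. By the Morse lemma with parameters, there is a fixed ball around the minimiser of $F_{\theta_{0}}$ with coordinates $\xi$, depending smoothly on $(m,\theta)$, in which $G=|\xi|^{2}/2$. Let $0\leq\chi\leq1$ be a smooth function supported in this ball and equal to $1$ near its centre. After shrinking the neighbourhood of $\theta_{0}$, we have $G\geq c$ wherever $\chi\neq1$.

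The partition function is a sum over the points of the lattice $\mathcal{L}\coloneqq\prod_{\lambda}(-1+\frac{2}{N_{\lambda}}\IZ)$ in $[-1,1]^{M}$. By Stirling's series for the gamma function, on the ball,
\[
\prod_{\lambda}\binom{N_{\lambda}}{N_{\lambda}(1+m_{\lambda})/2}=N^{-M/2}A_{N}(m)\exp\Big(-N\sum_{\lambda}a_{\lambda}\eta(m_{\lambda})\Big).
\]
Here $A_{N}\geq c$ does not depend on $(J,h)$, and it is bounded together with each of its derivatives, uniformly in $N$ and $a$. With $g\coloneqq\chi A_{N}e^{-NG}$, we obtain
\[
Z_{\theta,N}e^{-N\Lambda(\theta)}=N^{-M/2}\sum_{m\in\mathcal{L}}g(m)+O(e^{-cN}).
\]
The error term remains exponentially small after applying $\partial^{\alpha}$, which only produces powers of $N$. By Poisson summation, the main term equals
\[
N^{M/2}\prod_{\lambda}\frac{a_{\lambda}}{2}\ \sum_{k\in\IZ^{M}}\int g(m)\exp\Big(-\mathrm{i}\pi\sum_{\lambda}k_{\lambda}N_{\lambda}(m_{\lambda}+1)\Big)\mathrm{d}m.
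\]
Since $|\nabla_{m}G|\leq C\sqrt{G}$ on the ball, the derivatives of $\partial^{\alpha}g$ of order $r$ in $m$ are $O(N^{|\alpha|+r/2})$. Integrating by parts $r$ times, we see that $\partial^{\alpha}$ of the $k$-th integral is $O(N^{|\alpha|-r/2}|k|^{-r})$ for $k\neq0$. For large $r$, these terms are negligible.

After the change of variables to $\sqrt{N}\xi$, the term $k=0$ takes the form $\int B_{N}(\xi/\sqrt{N},\theta)e^{-|\xi|^{2}/2}\mathrm{d}\xi$. The function $B_{N}\geq0$ and its derivatives in $(J,h)$ are uniformly bounded, and $B_{N}\geq c$ near $\xi=0$. So $Z_{\theta,N}e^{-N\Lambda(\theta)}$ is bounded away from $0$ and $\infty$ and has bounded derivatives. The claim follows on taking logarithms.
\end{proof}

\begin{lem}
\label{lem:series}Write $A\coloneqq\artanh$. For each $M\in\IN$, there are $\gamma_{2},\ldots,\gamma_{M}>0$ such that no non-zero quadratic form $Q$ in $M$ variables satisfies
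\[
Q\big(t,A(\gamma_{2}t),\ldots,A(\gamma_{M}t)\big)=O\big(t^{M(M+1)+2}\big).
\]
\end{lem}

\begin{proof}
Let $d\coloneqq M(M+1)/2$. We prove by induction on $M$ that the $\gamma_{\lambda}$ can be chosen with two properties:
\begin{enumerate}
\item[(a)] The span of $t,A(\gamma_{2}t),\ldots,A(\gamma_{M}t)$ has a basis $f_{0},\ldots,f_{M-1}$, where $f_{i}$ has leading term $t^{2i+1}$ at $0$.
\item[(b)] There is a basis of the quadratic forms whose values $g_{1},\ldots,g_{d}$ on these functions have leading terms $t^{2},t^{4},\ldots,t^{2d}$ at $0$.
\end{enumerate}
Property (b) is equivalent to the claim. Each property says that a determinant of Taylor coefficients is non-zero. The case $M=1$ is trivial.

To pass from $M$ to $M+1$, replace each $\gamma_{\lambda}$ by $\delta\gamma_{\lambda}$ and add $\gamma_{M+1}\coloneqq1$. The new span is generated by $A(t)$ and the functions $\delta^{-2i-1}f_{i}(\delta t)$, which converge coefficientwise to $t^{2i+1}$ as $\delta\to0$. The coefficient of $t^{2M+1}$ in $A$ is non-zero, so (a) holds for small $\delta$.

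The functions $\delta^{-2k}g_{k}(\delta t)$, $\delta^{-2i-1}f_{i}(\delta t)A(t)$, and $A(t)^{2}$ are the values of a basis of the quadratic forms in $M+1$ variables. They converge coefficientwise to
\[
t^{2k}\quad(1\leq k\leq d),\qquad t^{2i+1}A(t)\quad(0\leq i<M),\qquad A(t)^{2}.
\]
It is enough to verify (b) for these limits. So let $\beta\in\IR$, let $P$ be a polynomial of degree less than $M$, and suppose that the coefficient of $t^{2k}$ in $tP(t^{2})A(t)+\beta A(t)^{2}$ vanishes for $k=d+1,\ldots,d+M+1$. We must show that $\beta=0$ and $P=0$.

For these $k$, the coefficients of $t^{2k}$ in $t^{2i+1}A(t)$ and in $A(t)^{2}$ are, respectively,
\[
\frac{1}{2k-2i-1}=\int_{0}^{1}x^{2k-2i-2}\,\mathrm{d}x\qquad\text{and}\qquad\frac{1}{k}\sum_{l=1}^{k}\frac{1}{2l-1}=2\int_{0}^{1}x^{2k-1}A(x)\,\mathrm{d}x.
\]
The second formula follows from $(A^{2})'=2A/(1-t^{2})$ and an integration by parts. Our assumption therefore reads
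\[
\int_{0}^{1}x^{2d+2r}\,\omega(x^{-2})\,\mathrm{d}x=0\quad(0\leq r\leq M),\qquad\text{where}\quad\omega(s)\coloneqq P(s)+2\beta\sum_{l\geq1}\frac{s^{-l}}{2l-1}.
\]
If $\beta\neq0$, then $\omega^{(M)}$ has no zero on $(1,\infty)$, so $\omega$ has at most $M$ zeros there. The latter also holds if $\beta=0$ and $P\neq0$. In either case, some polynomial in $x^{2}$ of degree at most $M$ has the same sign as $\omega(x^{-2})$ almost everywhere on $(0,1)$. This contradicts the last display.
\end{proof}

\end{document}
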